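# The Price of Insuring Critical Paths A Priori Under Independent Task Durations

Claude

*Autonomous unpublished manuscript*

In the stochastic task insurance problem, tasks are insured before a project begins, so as to minimize insurance cost plus an expected penalty on completion time. We ask how much a manager could save by postponing each purchase until its task is about to start. For independent durations, we determine the order of the worst-case ratio between the two optimal values over networks of width $w$, regardless of the number of tasks. For a linear penalty, this order is $\ln w/\ln\ln w$. It falls to $\sqrt{\ln w}$ if durations have increasing failure rate on average. For a general nondecreasing penalty, convex or not, the ratio is finite exactly when doubling the completion time increases the penalty by a bounded factor, and we find its order for every such penalty. The upper bounds hold even against a manager who foresees every duration except that of the task being insured. They are attained by insuring the tasks that this manager insures often. For the chance-constrained problem, we find the order of the deadline extension that compensates for early commitment when cost and risk may grow by constant factors.

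*Key words*: project management; adaptivity gap; persistency; chance-constrained programming; noise operator

## 1. Introduction

In this paper, we study the cost of committing early to the protection of a project network. Shen, Smith, and Ahmed (2010) introduced the stochastic task insurance problem (STIP), in which a manager pays in advance to replace the random duration of a task by a shorter one. They contrast this setting with critical chain management (Goldratt 1997), where resources follow the progress of the project. They also report that the *persistency* of a task, the frequency with which it is insured when all durations are known beforehand, is a poor guide to the optimal portfolio. (See Bertsimas et al. 2006 on persistency in general.) Two questions follow. How much is lost by insuring a priori rather than just in time? Is there a form of persistency that can be trusted? We answer both for independent durations.

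Static stochastic crashing is treated by Mitchell and Klastorin (2007), and adaptive crashing by Goh and Hall (2013). Skutella (1998) analyzes threshold rounding for the deterministic time-cost trade-off problem, and our portfolios are threshold rules in the same spirit. We know of no bound in this literature on the ratio between the static and adaptive optima.

Such ratios, called adaptivity gaps, have been studied elsewhere. For load balancing on $m$ resources, the gap has order $\ln m/\ln\ln m$ (Gupta et al. 2021, Eberle et al. 2023). Kesselheim et al. (2024) prove a decoupling inequality for sequential policies that loses $O(\ln m)$ for a maximum of $m$ nonnegative linear functions. They also show that the norm approximations behind their method do not exist for all monotone norms. For a project network, $m$ is the number of paths, and $\ln m$ can be proportional to the number of tasks even at width two. Stochastic probing (Gupta et al. 2017, Rubinstein and Singla 2026) concerns the opposite direction, in which adaptivity is used to make a norm large.

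Our contributions are as follows. First, for a linear penalty, we show that the worst-case gap at width $w$ lies between $1/2-o(1)$ and $2+o(1)$ times $\ln w/\ln\ln w$. The proof takes no union bound over paths and does not require the policy to be sequential. Second, we determine the order of the gap for every nondecreasing penalty, both for arbitrary independent durations and for those with increasing failure rate on average (IFRA). The latter class includes all log-concave densities, and in it $\sqrt{\ln w}$ replaces $\ln w/\ln\ln w$. Third, we prove matching bounds on the deadline extension needed in the chance-constrained problem, allowing constant-factor increases in cost and risk.

Every upper bound is attained by thresholding the persistencies of the policy to be imitated. The only requirement on that policy is that it not see a task's *own* duration when deciding on that task. Under independence, it is this one piece of hindsight that can make persistency arbitrarily misleading.

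In §2, we state the problem and treat the linear penalty. We consider general penalties and chance constraints in §3, construct worst-case instances in §4, and conclude in §5.

## 2. Problem Statement and Linear Penalty Case

Let $G(\mathcal N,\mathcal A)$ be an acyclic network, with parallel arcs allowed, in which every arc (task) lies on a path from the start node to the end node. All paths below join these two nodes. For $y\in\mathbb R_+^{\mathcal A}$, let $\psi(y)$ be the critical path length. The *width* of $G$ is the least number of paths that cover $\mathcal A$. By Dilworth's theorem, it is also the largest number of tasks no two of which lie on a common path. If the width is at most $w$, then
$$\sum_{a\in\mathcal A}y_a\le w\,\psi(y).\tag{1}$$

Task $a$ has insurance cost $c_a\ge0$, uninsured duration $d_a$, and insured duration $g_a\in[0,d_a]$. We assume throughout that the pairs $(d_a,g_a)$ are independent and have finite means. The penalty $\Theta:\mathbb R_+\to\mathbb R_+$ is nondecreasing, not identically zero, and the same in all scenarios.

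A *policy* is a random vector $x\in\{0,1\}^{\mathcal A}$ determined by the durations and an independent random seed. Its realized durations and objective are
$$W_a=d_a-(d_a-g_a)x_a,\qquad z(x)=\mathbb E\Big[\sum_a c_ax_a+\Theta(\psi(W))\Big].$$
We distinguish three kinds of policies.

- A *portfolio* is a constant policy. The STIP asks for the best portfolio.
- A *just-in-time* policy decides on each task before it starts, using what has been observed anywhere in the project by then.
- A *blind* policy is one in which $x_a$ does not depend on $(d_a,g_a)$, for each $a$.

Changing $(d_a,g_a)$ changes nothing observed before $a$ starts, so just-in-time policies are blind.

The *price of a priori insurance*, $\gamma_w(\Theta)$, is the least $\gamma\in[1,\infty]$ with the following property: in every instance of width at most $w$, each blind policy $x$ admits a portfolio $\bar x$ with $z(\bar x)\le\gamma z(x)$. Our lower bounds use just-in-time policies, so all results also hold for that smaller class.

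We consider two duration classes. The *general* class imposes no further condition. In the *IFRA* class, each of the variables $X=d_a$ and $X=g_a$ satisfies
$$\Pr\{X>\lambda y\}\ge\Pr\{X>y\}^{\lambda}\qquad\forall\,y\ge0,\ \lambda\in(0,1).$$
This holds for constants and for log-concave densities, including uniform, triangular, and PERT-beta durations (see Barlow and Proschan 1975). For $v\ge16$, define
$$K(v)=\begin{cases}\ln v/\ln\ln v&\text{in the general class,}\\ \sqrt{\ln v}&\text{in the IFRA class,}\end{cases}$$
and set $K(v)=K(16)$ for $1\le v<16$. Then $K\ge1$ is nondecreasing, and $K(v\nu)\le K(v)+\ln\nu$ for $\nu\ge1$.

**Example 1.** Consider a single task with $c=1$ and $g=0$, whose duration $d$ equals $p^{-2}$ with probability $p$ and zero otherwise. Let $\Theta(t)=t$. With hindsight, the task is insured with the small probability $p$, and the objective is $p$. Insuring it a priori costs $1$, and leaving it uninsured costs $1/p$. Thus blindness cannot be dropped. Neither can independence, because a very short preceding task could announce the delay to a just-in-time policy.

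Fix a blind policy $x$ and $\theta\in(0,1)$. The *persistency portfolio* $\bar x$ insures $a$ if and only if $\Pr\{x_a=1\}>\theta$. Hence
$$\sum_a c_a\bar x_a\le\frac1\theta\,\mathbb E\sum_a c_ax_a.\tag{2}$$
Let $Y_a$ be the duration of $a$ under $\bar x$. These durations are independent. Let $B_a$ be the event that $x_a=1$ and $\bar x_a=0$. Then
$$\Pr\{B_a\}\le\theta,\qquad W_a\ge Y_a\mathbb I(B_a^c).\tag{3}$$
The difficulty is that the policy may concentrate the events $B_a$ on exactly those paths that turn out to be long. We therefore rerun the project in a way that hides most of the original outcome from the policy.

Write $Y_a=\varphi_a(V_a)$, where the $V_a$ are independent standard exponential variables and
$$\varphi_a(v)=Q_a(H(v)),\quad H(v)=-\ln(1-e^{-v}),\quad Q_a(s)=\inf\{y\ge0:\Pr\{Y_a>y\}\le e^{-s}\}.$$
The function $\varphi_a$ is nonincreasing, and $H(V_a)$ is again standard exponential. Let $\omega$, independent of $V$, contain the seed and the randomness used to draw each pair $(d_a,g_a)$ given $Y_a$. By blindness, $B_a$ is determined by $\omega$ and $(V_b)_{b\ne a}$.

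Given integers $L,M\ge1$, the *rerun* is constructed as follows.

*Step* 1. Draw independent Bernoulli variables $\kappa_a$ with mean $1/L$. Set $V^1_a=V_a$ if $\kappa_a=1$, and otherwise draw $V_a^1$ afresh.

*Step* 2. Draw fresh copies $V^2,\dots,V^M$ of $V$, and set $V'_a=M\min_iV^i_a$.

*Step* 3. Draw a fresh copy $\omega'$ of $\omega$, and apply the policy to $(V',\omega')$.

The pair $(V',\omega')$ has the same law as $(V,\omega)$. Primes denote quantities in the rerun. Put $Z_a=\varphi_a(MV_a)\le Y_a$. If $\kappa_a=1$, then $Y'_a\ge Z_a$, so every path $P$ satisfies
$$\psi(W')\ge\sum_{a\in P}\kappa_aZ_a\big(1-\mathbb I(B_a')\big).\tag{4}$$
For an event $B$ determined by $(V,\omega)$, define $h_B=\Pr\{B'\mid V\}$, and abbreviate $h_{B_a}$ to $h_a$. Blindness has two consequences that we use repeatedly: $h_a$ is independent of $V_a$, and $B'_a$ is independent of $\kappa_a$ given $V$.

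**Proposition 1.** *If $\Pr\{B\}=\beta$ and $u>0$, then*
$$\Pr\{h_B\ge\beta+u\}\le\Big(\frac{e\beta}{uLM}\Big)^{uL}.$$

*Proof.* See Appendix A. □

For $M=1$, the map $B\mapsto h_B$ is the usual noise operator. Reverse hypercontractivity (Mossel et al. 2013) gives tail bounds for it that are exponential in $L$. We need the faster decay above, whose proof combines Hoeffding's (1963) averaging over partitions with Bennett's (1962) inequality.

**Proposition 2.** *For the general class and $\Theta(t)=t$, as $w\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\ln w}{\ln\ln w}\le\gamma_w(\Theta)\le(2+o(1))\frac{\ln w}{\ln\ln w}.$$

*Proof.* The lower bound is proved in §4.1. For the upper bound, fix $\eta>0$ and take
$$L=\lceil(1+\eta)K(w)\rceil,\qquad M=1,\qquad\theta=1/(2L),$$
so that $Z=Y$. Let $N_a$ be the event $\{h_a>\theta+1/2\}$. Proposition 1 gives $\Pr\{N_a\}\le\delta:=(e/L^2)^{L/2}$, and $w\delta\to0$.

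Put $R=\sum_aY_a\mathbb I(N_a)$. Because $N_a$ is independent of $Y_a$, (1) gives $\mathbb ER\le w\delta\,\mathbb E\psi(Y)$. Applying (4) to a critical path $P$ for $Y$, we obtain
$$\mathbb E[\psi(W')\mid V]\ge\frac1L\sum_{a\in P}Y_a(1-h_a)\ge\frac{1/2-\theta}{L}\big(\psi(Y)-R\big).$$
Taking expectations yields $\mathbb E\psi(Y)\le(2+o(1))L\,\mathbb E\psi(W)$. By (2), the insurance cost grows by a factor of at most $2L$. Since $\eta$ is arbitrary, the bound follows. □

**Remark 1.** The upper bound holds with $w=n$ when $\psi$ is any monotone norm on $\mathbb R^n$. Replace the critical path by a nonnegative supporting functional, and weight each term of $R$ by the norm of the corresponding unit vector.

## 3. Bounds for the Nonconvex Penalty Case

A comparison of means does not suffice for nonlinear penalties. We compare tails in §3.1, and apply the result to general penalties in §3.2 and to chance constraints in §3.3. Throughout this section, $\theta=1/4$, the width is at most $w$, and the instance belongs to either duration class, with the corresponding function $K$.

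### 3.1. Tails of the Completion Time

Write $Y\wedge t$ for the vector with entries $\min\{Y_a,t\}$. The next result controls the truncated durations and the long tasks separately, a division in the style of Hoffmann-Jørgensen (1974).

**Proposition 3.** *Let $x$ be blind, and let $t\ge0$ satisfy $\Pr\{\psi(W)>t\}\le1/12$.*

(a) *With $C_0=1241$, every $\nu\ge1$ satisfies*
$$\Pr\{\psi(Y\wedge t)>C_0K(w\nu)\,t\}\le1/\nu.$$

(b) *We have $\sum_a\Pr\{Y_a>t\}\le1/5$, and every nondecreasing $f\ge0$ satisfies*
$$\sum_a\mathbb E\big[f(Y_a)\mathbb I(Y_a>t)\big]\le\tfrac52\,\mathbb Ef(\psi(W)).$$

*Proof.* See Appendix B. □

**Remark 2.** Step 2 of the rerun is the source of the improvement for IFRA durations. In that class, a task that is very long is still at least half as long after $V_a$ is multiplied by $M$. Step 2 therefore hides it among many other moderately long tasks. This strengthens Proposition 1 enough to take $L$ of order $\ln w/\ln M$, while the remaining tasks contribute a factor of order $\ln M$. The two terms balance at $\sqrt{\ln w}$.

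### 3.2. General Nonconvex Penalty Function

We call $\Theta$ *doubling* with constant $D$ if $\Theta(2t)\le D\,\Theta(t)$ for all $t>0$. Such a penalty is positive on $(0,\infty)$, and it may have jumps. Define
$$\Gamma(s)=\sup_{t>0}\frac{\Theta(st)}{\Theta(t)},\qquad s\ge1.$$
The function $\Gamma$ is nondecreasing and submultiplicative. With $r=\log_2D$, it satisfies $1\le\Gamma(s)\le Ds^r$.

**Proposition 4.** *The following hold in both duration classes, for every $w\ge1$.*

(a) *If $\Theta$ is doubling with constant $D$, then*
$$c_D\,\Gamma(K(w))\le\gamma_w(\Theta)\le C_D\,\Gamma(K(w)),$$
*where $c_D,C_D>0$ depend only on $D$. The persistency portfolio attains the upper bound.*

(b) *If $\Theta$ is not doubling, then $\gamma_w(\Theta)=\infty$.*

*Proof.* See Appendix C for the upper bound and §4.2 for the lower bounds. □

**Example 2.** For $\Theta(t)=t^p$ with $p>0$, the price has order $(\ln w/\ln\ln w)^p$ in general and $(\ln w)^{p/2}$ for IFRA durations. Every concave penalty has $\Gamma(s)\le s$, whereas every doubling convex penalty with $\Theta(0)=0$ has $\Gamma(s)\ge s$. In this worst-case sense, managers with convex penalties have the most to gain from flexible contracts. A penalty that vanishes up to a positive due date is not doubling. For such a penalty, the appropriate comparison is one of deadlines, which we make next.

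### 3.3. Chance-Constrained Problem

Suppose now that the manager minimizes expected insurance cost subject to meeting a fixed deadline $\mathcal T>0$ with probability at least $1-\epsilon$.

**Proposition 5.** *The following hold in both duration classes.*

(a) *Let $0<\epsilon\le1/12$, and let a blind policy satisfy $\Pr\{\psi(W)>\mathcal T\}\le\epsilon$. Its persistency portfolio costs at most four times the policy's expected cost, and*
$$\Pr\{\psi(Y)>C_0K(2w/\epsilon)\,\mathcal T\}\le3\epsilon.$$

(b) *Let $\rho\ge1$ and $0<\epsilon\le1/(2\rho)$, and let $w/\epsilon$ exceed a constant depending only on $\rho$. There is an instance of width $w$ with a just-in-time policy that never misses $\mathcal T$ and has the following property. Every portfolio costing at most $\rho$ times the policy's expected cost finishes later than $K(w/\epsilon)\,\mathcal T/25$ with probability greater than $\rho\epsilon$.*

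*Proof.* For (a), the cost bound is (2). Proposition 3(b), with $t=\mathcal T$ and $f(y)=\mathbb I(y>\mathcal T)$, shows that $Y\ne Y\wedge\mathcal T$ with probability at most $5\epsilon/2$. Proposition 3(a), with $\nu=2/\epsilon$, accounts for the remaining $\epsilon/2$. Part (b) is proved in §4.3. □

## 4. Worst-Case Instances

Apart from one two-task example, our instances consist of $w$ parallel chains of $k$ tasks each. All tasks have the same cost and $g_a=0$. As in lower bounds for load balancing (Gupta et al. 2021), the point is that a few chains will be very unlucky, and only an adaptive policy learns which ones. Given $t>0$, we use two duration laws.

- *General class.* The duration $d_a$ equals $t$ with probability $p$, and zero otherwise. Put $\theta_0=kp$.
- *IFRA class.* The duration is $d_a=(t/4k)\min\{\xi_a,k\}$, where $\xi_a$ is standard exponential. Put $p=e^{-k}$ and $\theta_0=2^{-k}$.

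Consider the just-in-time policy that insures the rest of a chain once a task of that chain finishes after time $3t/4$. Under either law, it always completes the project by time $t$, and it insures each task with probability at most $\theta_0$. For the first law, the latter claim is a union bound. For the second, it follows from
$$\Pr\{\xi_1+\dots+\xi_k>3k\}\le2^ke^{-3k/2}\le2^{-k}.$$

Now consider a portfolio that insures at most a quarter of the tasks. At least $w/2$ chains have at least $k/2$ uninsured tasks. Under either law, $\Pr\{d_a\ge t/4\}=p$. The portfolio's durations $Y$ therefore satisfy
$$\Pr\{\psi(Y)\ge kt/8\}\ge1-\exp(-wp^k/2).\tag{5}$$

### 4.1. Linear Penalty Case

Fix $\eta\in(0,1)$, and use the first law with
$$t=1,\qquad k=\lfloor(1-\eta)K(w)/2\rfloor,\qquad p=\eta^3/k^2.$$
Let the cost of insuring all tasks be $k/\eta^2$. The policy has objective at most $(k/\eta^2)kp+1=1+\eta$.

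A portfolio that insures more than an $\eta^2$ fraction of the tasks costs more than $k$. Any other portfolio leaves at least $(1-\eta)w$ chains with at least $(1-\eta)k$ uninsured tasks each. Since $wp^k\ge w^{\eta-o(1)}\to\infty$, with probability $1-o(1)$ all tasks in one of these chains are delayed. Hence every portfolio has objective at least $(1-\eta-o(1))k$. Letting $\eta\to0$ proves the lower bound in Proposition 2.

### 4.2. General Penalty Case

Let $\Theta$ be doubling. Because $\gamma_w\ge1$, we may assume that $w$ exceeds any given constant depending on $D$. Take $k=\lfloor K(w)/(2r+4)\rfloor$, and in the general class take $p=1/(k\Gamma(k))$. In both classes, $\theta_0\le1/\Gamma(k)$ for large $w$.

We also have $p^k\ge w^{-1/2}$. In the general class, this follows from $k\ln(1/p)\le(r+2)k\ln k\le\frac12\ln w$. In the IFRA class, it follows from $k^2\le\frac12\ln w$.

Let the cost of insuring all tasks be $C=\Theta(kt/8)$. The policy has objective at most $\theta_0C+\Theta(t)\le2\Theta(t)$. A portfolio either pays more than $C/4$ for insurance or, by (5), incurs an expected penalty of at least $(1-1/e)C$. Taking the supremum over $t$ gives $\gamma_w\ge\Gamma(k/8)/8$. Finally,
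$$\Gamma(K(w))\le\Gamma(k/8)\,\Gamma(8K(w)/k),$$
and the last factor is bounded in terms of $D$. This proves the lower bound in Proposition 4(a).

Next, suppose that $\Theta$ is not doubling. For every $\lambda>1$ and every $D'$, some $t>0$ satisfies $\Theta(\lambda t)>D'\Theta(t)$, since otherwise iteration would make $\Theta$ doubling. Given $\eta\in(0,1/4)$, we can thus choose $\tau>0$ such that
$$\Theta((2-2\eta)\tau)<\eta c,\qquad\text{where } c=\tfrac12\eta^2\,\Theta((2-\eta)\tau).$$
Take two tasks in series, each with cost $c$, $g=0$, and $d$ uniform on $[0,\tau]$. This is an IFRA instance of width one. Since $\Pr\{d_1+d_2\ge(2-\eta)\tau\}=\eta^2/2$, every portfolio has objective at least $c$.

Consider the policy that insures only the second task, and does so when $d_1>(1-2\eta)\tau$. It always finishes by time $(2-2\eta)\tau$, so its objective is at most $3\eta c$. Letting $\eta\to0$ proves Proposition 4(b).

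### 4.3. Chance-Constrained Case

Use unit costs, $t=\mathcal T$, and $k=\lfloor K(w/\epsilon)/3\rfloor$. In the general class, take $p=1/(4\rho k)$. For large $w/\epsilon$, both classes satisfy
$$\theta_0\le\frac1{4\rho},\qquad p^k\ge(w/\epsilon)^{-1/2},\qquad\frac k8>\frac{K(w/\epsilon)}{25}.$$
A portfolio within the stated budget thus insures at most a quarter of the tasks. Moreover, $wp^k\ge\epsilon\sqrt{w/\epsilon}\ge4\rho\epsilon$. By (5), the portfolio is late with probability at least $1-e^{-2\rho\epsilon}>\rho\epsilon$. This proves Proposition 5(b).

## 5. Conclusion

With independent durations and a doubling penalty, the loss from insuring a priori is controlled by the number of tasks that can run in parallel, however long the project is. Our bounds have the correct order for every such penalty, both for general and for IFRA durations. They also show how persistency can be used: simulate any policy that is blind to each task's own duration, and insure the tasks that it insures often.

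We have not optimized the constants in §3, and a factor of four separates the bounds in Proposition 2. Future research may close this gap. It would also be interesting to determine the price for exponential durations, to which our IFRA upper bound applies but our lower bound does not.

## Appendix A. Proof of Proposition 1

*Proof.* The claim is trivial if $\beta=0$ or $uLM\le\beta$, so assume otherwise. Let $b(v)=\Pr\{B'\mid V^1=v\}$. The vectors $V^1,\dots,V^M$ are independent and enter $V'$ symmetrically. Hence $b(V^1)-\beta,\dots,b(V^M)-\beta$ are the projections of $\mathbb I(B')-\beta$ onto mutually orthogonal subspaces, namely the mean-zero functions of $V^1,\dots,V^M$, respectively. Bessel's inequality gives
$$\operatorname{Var}b(V)\le\beta/M.$$

For $S\subseteq\mathcal A$, let $b_S=\mathbb E[b(V)\mid(V_a)_{a\in S}]$. Then $h_B$ is the average of $b_S$ over a random set $S$ that contains each task independently with probability $1/L$. Assign the tasks independently and uniformly to classes $S_1,\dots,S_L$. Each class has the law of $S$, so $L(h_B-\beta)$ is the average, over all assignments, of
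$$\Delta=\sum_{j=1}^L(b_{S_j}-\beta).$$

For a fixed assignment, the terms of $\Delta$ are independent, have mean zero, and are at most one. By Bessel's inequality again, their variances sum to at most $\operatorname{Var}b(V)\le\beta/M$. For $y\le1$ and $\lambda\ge0$, we have $e^{\lambda y}\le1+\lambda y+y^2e^\lambda$. Therefore
$$\mathbb Ee^{\lambda\Delta}\le\exp(\beta e^\lambda/M).$$
By Jensen's inequality over assignments, the same bound holds for $\mathbb Ee^{\lambda L(h_B-\beta)}$. Markov's inequality with $\lambda=\ln(uLM/\beta)$ completes the proof. □

## Appendix B. Proof of Proposition 3

*Proof of* (a). The case $t=0$ is trivial, so let $t>0$. We first record a second-moment bound. Let $X_1,\dots,X_n\in[0,t]$ be independent, with total mean $\mu\ge16t$, and let $S$ satisfy $0\le S\le\sum_iX_i$ and $\mathbb ES\ge\mu/2$. Then $\mathbb ES^2\le\mu^2+t\mu$, and the Cauchy–Schwarz inequality gives
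$$\Pr\{S>t\}\ge\frac{(\mu/2-t)^2}{\mu^2+t\mu}\ge\frac{49}{272}>\frac16.\tag{B1}$$

For a path $P$, consider the variables $Y_a\wedge t$, $a\in P$, and
$$S=\sum_{a\in P}(Y_a\wedge t)\mathbb I(B_a^c)\le\psi(W).$$
By (3) and blindness, $\mathbb ES$ is at least $3/4$ of the total mean of these variables. Since $\Pr\{\psi(W)>t\}\le1/12$, (B1) forces that total mean to be less than $16t$. Hence (1) gives
$$\sum_a\mathbb E(Y_a\wedge t)\le16wt.\tag{B2}$$

Let $L\ge3$ and $M\ge1$, and put $\delta=(e/(LM))^{L/12}$. Define
$$R=\sum_a(Z_a\wedge t)\,\mathbb I(h_a>1/2).$$
Proposition 1 with $u=1/4$ gives $\Pr\{h_a>1/2\}\le(e/(LM))^{L/4}\le\delta$. Recall that $h_a$ is independent of $Z_a$ and that $Z_a\le Y_a$. Thus (B2) and Markov's inequality give $\Pr\{R>t\}\le16w\delta$.

Now condition on a value of $V$ for which $\psi(Z\wedge t)>17Lt$ and $R\le t$. Let $P^\circ$ be the set of tasks with $h_a\le1/2$ on a critical path for $Z\wedge t$. The variables $\kappa_a(Z_a\wedge t)$, $a\in P^\circ$, are conditionally independent and lie in $[0,t]$. Their total mean $\mu$ exceeds $16t$. The sum
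$$S=\sum_{a\in P^\circ}\kappa_a(Z_a\wedge t)\big(1-\mathbb I(B'_a)\big)$$
has conditional mean at least $\mu/2$, and $S\le\psi(W')$ by (4). So (B1) yields $h_F>1/6$, where $F=\{\psi(W)>t\}$.

On the other hand, $\Pr\{F\}\le1/12$, so Proposition 1 with $u=1/12$ gives $\Pr\{h_F>1/6\}\le\delta$. We conclude that
$$\Pr\{\psi(Z\wedge t)>17Lt\}\le17w\Big(\frac e{LM}\Big)^{L/12}.\tag{B3}$$

It remains to choose $L$ and $M$. Let $v=\max\{w\nu,16\}$ and $s=\ln v$, and note that $17we^{-3s}\le1/\nu$.

*General class.* Take $M=1$, so that $Z=Y$, and take $L=\lceil72s/\ln s\rceil$. Since $s/\ln s\ge\sqrt s$, we have $\ln(L/e)\ge\frac12\ln s$. The right side of (B3) is thus at most $17we^{-3s}$. Also, $17L\le C_0K(v)$, which proves the claim.

*IFRA class.* Take $L=\lceil6\sqrt s\,\rceil$ and $M=\lceil e^L\rceil$. The right side of (B3) is at most $17we^{-L^2/12}\le17we^{-3s}$. We must now compare $Y$ with $Z$.

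If $y<Q_a(\sigma)$ and $\lambda\in(0,1)$, then $\Pr\{Y_a>\lambda y\}\ge\Pr\{Y_a>y\}^\lambda>e^{-\lambda\sigma}$. Hence
$$Q_a(\lambda\sigma)\ge\lambda Q_a(\sigma).$$
Also, $1-e^{-MV_a}\le M(1-e^{-V_a})$, so $H(MV_a)\ge H(V_a)-\ln M$. Put $m_a=Q_a(1)$. If $H(V_a)\ge2\ln M$, then $Z_a\ge Q_a(H(V_a)/2)\ge Y_a/2$. Otherwise, $Y_a\le Q_a(2\ln M)\le2m_a\ln M$. In both cases,
$$Y_a\wedge t\le2(Z_a\wedge t)+2m_a\ln M.\tag{B4}$$

To bound $\psi(m)$, let $P$ be a critical path for the deterministic vector $m$, and let
$$S=\sum_{a\in P}m_a\,\mathbb I(H(V_a)\ge1)\,\mathbb I(B_a^c).$$
Then $S\le\min\{\psi(W),\psi(m)\}$, and $\mathbb ES\ge\frac3{4e}\psi(m)\ge\psi(m)/4$. Therefore $\psi(m)/4\le t+\psi(m)/12$, that is, $\psi(m)\le6t$. By (B3) and (B4), with probability at least $1-1/\nu$,
$$\psi(Y\wedge t)\le34Lt+12(L+1)t\le C_0K(v)\,t.\qquad\square$$

*Proof of* (b). Let $T$ be the number of tasks with $Y_a>t$, let $T_a$ be the same count excluding $a$, and let $\lambda=\mathbb ET$. By (3),
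$$f(\psi(W))\ge\sum_af(Y_a)\,\mathbb I(Y_a>t)\,\frac{\mathbb I(B_a^c)}{1+T_a},$$
because at most $T$ terms are nonzero and each is at most $f(\psi(W))/T$. The last fraction is independent of $Y_a$. By the Cauchy–Schwarz inequality, its mean is at least
$$\frac{\Pr\{B_a^c\}^2}{\mathbb E(1+T_a)}\ge\frac9{16(1+\lambda)}.$$
Hence
$$\sum_a\mathbb E\big[f(Y_a)\mathbb I(Y_a>t)\big]\le\tfrac{16}9(1+\lambda)\,\mathbb Ef(\psi(W)).$$
Taking $f(y)=\mathbb I(y>t)$ gives $\lambda\le\frac4{27}(1+\lambda)$, so $\lambda\le4/23<1/5$. It follows that $\frac{16}9(1+\lambda)\le\frac{48}{23}<\frac52$. □

## Appendix C. Proof of the Upper Bound in Proposition 4

*Proof.* Let $\Pi=\mathbb E\Theta(\psi(W))$. Choose $t\ge0$ such that
$$\Pr\{\psi(W)>t\}\le1/12\le\Pr\{\psi(W)\ge t\}.$$
Then $\Theta(t)\le12\Pi$. Put $J=\sum_aY_a\mathbb I(Y_a>t)$. Since $\psi(Y)\le\psi(Y\wedge t)+J$, the doubling property gives
$$\Theta(\psi(Y))\le D\,\Theta(\psi(Y\wedge t))+D\,\Theta(J)\,\mathbb I(J>0).\tag{C1}$$

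We have $K(w\nu)\le K(w)(1+\ln\nu)$. By Proposition 3(a), $\psi(Y\wedge t)$ is therefore stochastically dominated by $C_0K(w)(1+\xi)t$, where $\xi$ is standard exponential. Consequently,
$$\mathbb E\Theta(\psi(Y\wedge t))\le DC_0^r\,\mathbb E(1+\xi)^r\;\Gamma(K(w))\,\Theta(t).$$

For the second term of (C1), define $T$ and $T_a$ as in Appendix B. Since $J\le T\max_aY_a$,
$$\Theta(J)\,\mathbb I(J>0)\le D\sum_a\Theta(Y_a)\,\mathbb I(Y_a>t)\,(1+T_a)^r.$$
The count $T_a\le T$ is independent of $Y_a$. Thus, by Proposition 3(b), the expectation of the right side is at most $\frac52D\,\mathbb E(1+T)^r\,\Pi$. The count $T$ is a sum of independent indicators with total mean at most $1/5$, so $\mathbb Ee^T\le2$. Hence $\mathbb E(1+T)^r$ is bounded in terms of $r$.

Substituting both bounds into (C1) gives $\mathbb E\Theta(\psi(Y))\le C_D\Gamma(K(w))\Pi$, for a constant $C_D\ge4$ that depends only on $D$. Together with (2), this gives $z(\bar x)\le C_D\Gamma(K(w))\,z(x)$. □
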